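# Thompson Sampling is Asymptotically Optimal While Its Sample is Fresh

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the asymptotic optimality of Thompson sampling in countable classes of general environments, and we correct the statement. The theorem of Leike, Lattimore, Orseau and Hutter is false as published: a class of two environments refutes it. Its conclusion does hold (1) for their unchanged algorithm at the resampling times, and (2) at all times if the resampling threshold stays bounded away from zero. We determine exactly along which sets of time steps it holds for every class.

## 1 Introduction

A general reinforcement learner knows only that its environment $\mu$ lies in a given countable class. It cannot rely on the Markov property or on ergodicity. A basic demand on its policy $\pi$ is *asymptotic optimality in mean*:

$$\mathbb E^\pi_\mu\big[V^*_\mu(æ_{<t})-V^\pi_\mu(æ_{<t})\big]\to0\quad\text{as }t\to\infty. \tag{AO}$$

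The main theorem of Leike, Lattimore, Orseau and Hutter [LLOH16, Thm. 4] asserts (AO) for Thompson sampling. Their agent draws an environment from the posterior and acts optimally for it until only a fraction $\varepsilon_t$ of the discount mass remains, where $\varepsilon_t\downarrow0$. The result reappears in [Lei16, Thm. 5.25] and [LLOH17]. We know of no essentially different proof and no earlier correction.

**We do not prove that statement as printed, because it is false.** Under geometric discounting it fails for every schedule $\varepsilon_t\to0$. We prove instead the strongest version that holds for all classes. Let $\lambda_t$ be the fraction of the discount mass present at the last resampling that remains at time $t$.

- For every discount function, class and prior, $\lambda_t$ times the expected gap in (AO) tends to zero (Theorem 1). This gives (AO) at the resampling times of the original algorithm. With $\varepsilon_t=1/2$, say, it gives (AO) in full.
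- Along any set of times on which $\inf\lambda_t=0$, (AO) fails in some class of two environments (Theorem 3).

The proof of Theorem 1 uses only Bayes' rule, the convergence of bounded martingales, and dominated convergence. Unlike the argument in [LLOH16], it needs no merging-of-opinions theorem, total variation distance, random finite subclasses, or lower bound on the posterior of $\mu$.

Thompson sampling goes back to [Tho33], and Ortega and Braun [OB10] brought it to general environments. Several of our ingredients are borrowed. Exchanging the true and the sampled environment is the device of [RV14] and [ORV13, Sec. 4]. The use of posterior convergence, and of drawing the same environment repeatedly, comes from [LLOH16]; see [KÖ20] for martingale arguments in bandits. Our telescoping step is a form of the performance difference argument of [KL02]. Cohen, Catt and Hutter [CCH19] obtain almost sure optimality for bounded horizons with a different agent, and they note the harm of long commitments. A different pitfall of posterior sampling without resets is described in [OV16].

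Our symbols are collected in Appendix A.

## 2 Preliminaries

The setting is that of [LLOH16]. At time $t$ the agent picks an action $a_t$ and receives a percept $e_t$, which includes a reward $r_t\in[0,1]$. Actions and percepts come from finite sets. The history before time $t$ is $æ_{<t}$. A policy $\pi$ specifies the probabilities $\pi(a_t\mid æ_{<t})$, and an environment $\nu$ specifies $\nu(e_t\mid æ_{<t}a_t)$. Running $\pi$ in $\nu$ from a history $h$ gives a law $\nu^\pi(\,\cdot\mid h)$ with expectation $\mathbb E^\pi_\nu[\,\cdot\mid h]$.

Fix summable discounts $\gamma_t\ge0$ and let $\Gamma_t:=\sum_{k\ge t}\gamma_k$. We assume $\Gamma_t>0$ for all $t$, since otherwise all values are eventually zero by convention. The *effective horizon* and the *value* are

$$H_t(\varepsilon):=\min\{k\mid\Gamma_{t+k}\le\varepsilon\Gamma_t\},\qquad V^\pi_\nu(æ_{<t}):=\frac1{\Gamma_t}\mathbb E^\pi_\nu\Big[\sum_{k\ge t}\gamma_kr_k\Bigm|æ_{<t}\Big]\in[0,1].$$

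For each $\nu$, fix any policy $\pi^*_\nu$ that attains $V^*_\nu:=\sup_\pi V^\pi_\nu$ at every history. Such a policy exists [LH14, Thm. 10].

Let $\mathcal M$ be a countable class of environments with a positive prior $w$. Put $\nu(æ_{<t}):=\prod_{k<t}\nu(e_k\mid æ_{<k}a_k)$. The mixture environment is given by $\xi(h):=\sum_\nu w(\nu)\nu(h)$, and the posterior is $w(\nu\mid h):=w(\nu)\nu(h)/\xi(h)$. For any policy $\pi$, any $h$ with $\xi(h)>0$, and any extension $h'$ of $h$, Bayes' rule reads

$$w(\nu\mid h)\,\nu^\pi(h'\mid h)=w(\nu\mid h')\,\xi^\pi(h'\mid h), \tag{1}$$

where both sides are zero if $\xi(h')=0$. Summing (1) over $\nu$ gives

$$\sum_\nu w(\nu\mid h)V^\pi_\nu(h)=V^\pi_\xi(h). \tag{2}$$

Summing (1) over all $h'$ of a given length shows that $w(\nu\mid æ_{<t})$ is a bounded $\xi^\pi$-martingale with mean $w(\nu)$. It therefore converges $\xi^\pi$-almost surely.

## 3 When Thompson Sampling is Asymptotically Optimal

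Let $(\varepsilon_t)$ be any sequence with $0<\varepsilon_t\le q<1$. This includes the decreasing schedules of [LLOH16], with $q=\varepsilon_1$. (If $\varepsilon_1\ge1$, their algorithm never acts.)

> **Algorithm 1 (Thompson sampling policy $\pi_T$).** Set $t_1:=1$. For $i=1,2,\dots$:
> 1. Draw $\rho\sim w(\,\cdot\mid æ_{<t_i})$.
> 2. Follow $\pi^*_\rho$ at the times $t_i\le t<t_{i+1}:=t_i+H_{t_i}(\varepsilon_{t_i})$.

As a policy, $\pi_T(a\mid h)$ is the conditional probability that the algorithm plays $a$ given $h$. We abbreviate $\mathbb E_\nu:=\mathbb E^{\pi_T}_\nu$, $h_i:=æ_{<t_i}$ and $w_i(\nu):=w(\nu\mid h_i)$. The deterministic interval $[t_i,t_{i+1})$ is *episode* $i$. By construction,

$$\Gamma_{t_{i+1}}\le q\,\Gamma_{t_i}\qquad\text{and}\qquad\xi^{\pi_T}(h_{i+1}\mid h_i)=\sum_\rho w_i(\rho)\,\xi^{\pi^*_\rho}(h_{i+1}\mid h_i). \tag{3}$$

For $t$ in episode $i$, define the *freshness* and the *gap* by

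$$\lambda_t:=\Gamma_t/\Gamma_{t_i}\in(\varepsilon_{t_i},1],\qquad\Delta_t:=V^*_\mu(æ_{<t})-V^{\pi_T}_\mu(æ_{<t})\in[0,1].$$

### 3.1 Asymptotic Optimality in Mean

**Theorem 1 (Optimality in Mean).** *For every $\mu\in\mathcal M$,*

$$\lambda_t\,\mathbb E_\mu[\Delta_t]\to0\quad\text{as }t\to\infty.$$

*In particular, $\mathbb E_\mu[\Delta_{t_i}]\to0$ for every schedule, and $\mathbb E_\mu[\Delta_t]\to0$ whenever $\inf_t\varepsilon_t>0$.*

The proof goes through the expected loss from keeping the $i$-th sample forever,

$$L_i:=\sum_\rho w_i(\rho)\big(V^*_\mu(h_i)-V^{\pi^*_\rho}_\mu(h_i)\big)\in[0,1].$$

**Lemma 2 (Fresh Samples are Good).** *$\mathbb E_\mu[L_i]\to0$ as $i\to\infty$.*

The idea is that if $\nu$ and $\xi$ disagree about the value of $\pi^*_\nu$, then drawing $\nu$ a few times in a row moves the posterior. But the posterior converges.

*Proof.* All values are taken at $h_i$. Let

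$$X_i(\nu):=w_i(\nu)\,\big|V^*_\nu-V^{\pi^*_\nu}_\xi\big|\le w_i(\nu).$$

Adding nonnegative terms and then using (2), we get

$$\begin{aligned}w_i(\mu)L_i&\le\sum_{\nu,\rho}w_i(\nu)w_i(\rho)\big(V^*_\nu-V^{\pi^*_\rho}_\nu\big)\\&=\sum_\nu w_i(\nu)V^*_\nu-\sum_\rho w_i(\rho)V^{\pi^*_\rho}_\xi\;\le\;\sum_\nu X_i(\nu).\end{aligned}\tag{4}$$

By (1), the left side has $\mathbb E_\xi$-expectation $w(\mu)\,\mathbb E_\mu[L_i]$. Moreover $\mathbb E_\xi[X_i(\nu)]\le w(\nu)$, which is summable over $\nu$. By dominated convergence it suffices to show $\mathbb E_\xi[X_i(\nu)]\to0$ for each fixed $\nu$.

Fix $\nu$ and $\delta\in(0,1)$, and choose $k$ with $q^k\le\delta$. Let $A_i$ be the event that $|w_j(\nu)-w_i(\nu)|>\delta$ for some $j\in\{i+1,\dots,i+k\}$. We claim that

$$X_i(\nu)\le2\delta+\delta^{-k}\,\xi^{\pi_T}(A_i\mid h_i). \tag{5}$$

This is clear if $w_i(\nu)\le2\delta$, so suppose $w_i(\nu)>2\delta$. Let $R:=\Gamma_{t_i}^{-1}\sum_{t_i\le t<t_{i+k}}\gamma_tr_t\in[0,1]$. By (3), later rewards add between $0$ and $\delta$ to any value. By (1),

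$$w_i(\nu)\,\mathbb E^{\pi^*_\nu}_\nu[R\mid h_i]=\mathbb E^{\pi^*_\nu}_\xi[w_{i+k}(\nu)R\mid h_i].$$

Therefore

$$X_i(\nu)\le\delta+\mathbb E^{\pi^*_\nu}_\xi\big[\,|w_{i+k}(\nu)-w_i(\nu)|\,R\bigm|h_i\big]\le2\delta+\xi^{\pi^*_\nu}(A_i\mid h_i).$$

Partition $A_i$ according to the history $h_j$ at the first index $j$ that witnesses it. Along such a history, $w_i(\nu),\dots,w_{j-1}(\nu)$ all exceed $\delta$. Keeping only the term $\rho=\nu$ in (3) for each of these at most $k$ episodes gives

$$\xi^{\pi_T}(h_j\mid h_i)\ge\delta^k\,\xi^{\pi^*_\nu}(h_j\mid h_i).$$

Summing over the partition proves (5).

Since $w_i(\nu)$ converges, $\xi^{\pi_T}$-almost surely only finitely many $A_i$ occur. Thus $\xi^{\pi_T}(A_i)\to0$, and (5) gives $\limsup_i\mathbb E_\xi[X_i(\nu)]\le2\delta$. Let $\delta\to0$. ∎

*Proof of Theorem 1.* Define

$$J_t:=\mathbb E_\mu\Big[\sum_{k<t}\gamma_kr_k+\Gamma_tV^*_\mu(æ_{<t})\Big],\qquad J_\infty:=\mathbb E_\mu\Big[\sum_{k\ge1}\gamma_kr_k\Big].$$

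Then $J_t-J_\infty=\Gamma_t\,\mathbb E_\mu[\Delta_t]$, so $J_t\to J_\infty$. The number $J_t$ is the best expected return in $\mu$ of any agent that acts like $\pi_T$ before time $t$. Hence it is nonincreasing in $t$.

Consider the agent that runs Algorithm 1 but keeps its $j$-th sample forever. It acts like $\pi_T$ before $t_{j+1}$ and earns $J_{t_j}-\Gamma_{t_j}\mathbb E_\mu[L_j]$, so this amount is at most $J_{t_{j+1}}$. For $t$ in episode $i$ we conclude that

$$\lambda_t\,\mathbb E_\mu[\Delta_t]=\frac{J_t-J_\infty}{\Gamma_{t_i}}\le\sum_{j\ge i}\frac{J_{t_j}-J_{t_{j+1}}}{\Gamma_{t_i}}\le\sum_{j\ge i}q^{j-i}\,\mathbb E_\mu[L_j]. \tag{6}$$

The right side tends to zero by Lemma 2. ∎

### 3.2 Failure Between Resampling Times

The factor $\lambda_t$ in Theorem 1 cannot be dropped.

**Theorem 3 (Stale Samples Can Be Bad).** *Fix a discount function and a schedule, and let $T$ be a set of times with $\inf_{t\in T}\lambda_t=0$. There is a class $\{\mu,\rho\}$ such that, under the uniform prior and any choice of optimal policies, $\mathbb E_\mu[\Delta_t]\ge1/24$ for infinitely many $t\in T$.*

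*Proof.* Choose $\tau_1<\tau_2<\cdots$ in $T$. Let $s_n$ be the start of the episode containing $\tau_n$, and let $p_n:=\lambda_{\tau_n}=\Gamma_{\tau_n}/\Gamma_{s_n}>0$. Since $\inf_T\lambda_t=0$ and $\Gamma_t\to0$, we can make the choice so that

$$\sum_np_n\le\tfrac12\qquad\text{and}\qquad\Gamma_{s_{n+1}}\le\tfrac12\Gamma_{\tau_n}. \tag{7}$$

In particular $s_n<\tau_n<s_{n+1}$. Call $[s_n,s_{n+1})$ *round* $n$.

*The environments.* The actions are $\alpha$ and $\beta$, and the percepts are the rewards $0,\frac12,1$. Rewards before $s_1$ are zero. In round $n$ only the two actions $x:=a_{s_n}$ and $y:=a_{\tau_n}$ matter. After $x$, one random bit is drawn and paid as the reward at every step of $[s_n,\tau_n)$. After $y$, a fixed prize is paid at every step of $[\tau_n,s_{n+1})$.

| $x$ | $y$ | Pr(bit = 1) in $\mu$ | Pr(bit = 1) in $\rho$ | prize in $\mu$ | prize in $\rho$ |
|---|---|---|---|---|---|
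| $\alpha$ | either | $p_n$ | $0$ | $1$ | $1$ |
| $\beta$ | $\beta$ | $0$ | $p_n$ | $1/2$ | $1/2$ |
| $\beta$ | $\alpha$ | $0$ | $p_n$ | $1$ | $0$ |

*The optimal policies.* Rounds do not affect each other. In $\mu$, the action $x=\alpha$ is strictly best. In $\rho$, the action $y=\beta$ is strictly best after $x=\beta$. The action $x=\beta$ is also strictly best in $\rho$: it loses at most $\Gamma_{\tau_n}/2$ on the prize, while on the bit it gains

$$p_n(\Gamma_{s_n}-\Gamma_{\tau_n})=(1-p_n)\Gamma_{\tau_n}>\Gamma_{\tau_n}/2.$$

Since $s_n$ and $\tau_n$ lie in one episode, $\pi_T$ plays the first row if it draws $\mu$ at $s_n$, and the second row if it draws $\rho$. It never plays the third row, so only the bits carry evidence.

*The gap.* Run $\pi_T$ in $\mu$. By (7), with probability at least $1/2$ all bits before round $n$ are zero. Such a history has likelihood at least $\prod_k(1-p_k)\ge1/2$ in $\rho$ and at most $1$ in $\mu$, so $w(\rho\mid æ_{<s_n})\ge1/3$. Hence $x=\beta$ with probability at least $1/6$.

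After $x=\beta$ the agent is certain to play $y=\beta$ for the prize $1/2$, although $y=\alpha$ would earn $1$. On this event,

$$\Delta_{\tau_n}\ge\frac12\cdot\frac{\Gamma_{\tau_n}-\Gamma_{s_{n+1}}}{\Gamma_{\tau_n}}\ge\frac14.$$

So $\mathbb E_\mu[\Delta_{\tau_n}]\ge1/24$ for every $n$. ∎

Theorems 1 and 3 combine to give the following.

**Corollary 4 (Exact Range of Validity).** *Fix a discount function, a schedule and an infinite set $T$ of times. Then (AO) holds for $\pi_T$ along $T$, for all countable classes, priors and true environments, if and only if $\inf_{t\in T}\lambda_t>0$.*

For $\gamma_t=\gamma^t$ with $0<\gamma<1$, the last step $t$ of episode $i$ has $\lambda_t\le\varepsilon_{t_i}/\gamma$. Thus [LLOH16, Thm. 4] fails under geometric discounting for every schedule $\varepsilon_t\to0$.

**Remark 5 (The Faulty Step).** For $t$ inside episode $i$, the proof in [LLOH16, Sec. 3.1] uses the inequality

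$$\nu^{\pi_T}(h'\mid æ_{<t})\ge w_i(\nu')\,w_{i+1}(\nu')\,\nu^{\pi^*_{\nu'}}(h'\mid æ_{<t}).$$

However, the actions taken since $t_i$ may already rule out $\nu'$ as the current sample. In the construction above, take $\nu=\nu'=\mu$, $t=\tau_n$ and $x=\beta$. A continuation produced by $\pi^*_\mu$ has $y=\alpha$, so the left side is zero and the right side is positive.

Reading $V^{\pi_T}_\mu(æ_{<t})$ as the value of restarting the algorithm at $t$ does not rescue the theorem. On the event of probability at least $1/6$ used above, the restart draws $\rho$ with probability at least $1/3$. The expected gap is then still at least $1/72$.

### 3.3 Strong Asymptotic Optimality

The inequalities of Section 3.1 also give almost sure convergence. We need one more standard fact [Dur10, Thm. 5.5.9]: if $0\le Y_i\le1$ and $Y_i\to0$ almost surely, then $\mathbb E[Y_i\mid\mathcal F_i]\to0$ almost surely for any filtration $(\mathcal F_i)$.

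**Theorem 6 (Almost Sure Optimality at Resampling Times).** *For every $\mu\in\mathcal M$, we have $\Delta_{t_i}\to0$ $\mu^{\pi_T}$-almost surely.*

*Proof.* Work first under $\xi^{\pi_T}$. Applying the fact to the indicators of $A_i$ in (5), for each rational $\delta$, shows that $X_i(\nu)\to0$ almost surely for every $\nu$. So for finite $F\subseteq\mathcal M$,

$$\limsup_i\sum_\nu X_i(\nu)\le1-\sum_{\nu\in F}\lim_iw_i(\nu).$$

The right side has mean $1-\sum_{\nu\in F}w(\nu)$, which can be made arbitrarily small. By (4), $w_i(\mu)L_i\to0$ almost surely.

Almost sure statements pass to $\mu^{\pi_T}$ because $w(\mu)\mu^{\pi_T}\le\xi^{\pi_T}$. By (1), $\mathbb E_\mu[1/w_i(\mu)]\le1/w(\mu)$, so Fatou's lemma gives $\lim_iw_i(\mu)>0$ $\mu^{\pi_T}$-almost surely. Hence $L_i\to0$ $\mu^{\pi_T}$-almost surely.

The derivation of (6), with all expectations conditioned on $h_i$, gives

$$\Delta_{t_i}\le\frac1{1-q}\,\mathbb E_\mu\Big[\sup_{j\ge i}L_j\Bigm|h_i\Big].$$

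A second application of the fact finishes the proof. ∎

If $\gamma_t=\gamma^t$ and $\varepsilon_t=\gamma$, then $t_i=i$. So under geometric discounting, Thompson sampling with a new sample at every step is strongly (that is, almost surely) asymptotically optimal. This confirms an expectation stated in [LLOH16, Sec. 3.3].

## 4 Regret

### 4.1 Setup

The *regret* of $\pi$ is

$$R_m(\pi,\mu):=\sup_{\pi'}\mathbb E^{\pi'}_\mu\Big[\sum_{t\le m}r_t\Big]-\mathbb E^\pi_\mu\Big[\sum_{t\le m}r_t\Big].$$

The environment $\mu$ is *recoverable* if

$$\sup_\pi\big|\mathbb E^{\pi^*_\mu}_\mu[V^*_\mu(æ_{<t})]-\mathbb E^\pi_\mu[V^*_\mu(æ_{<t})]\big|\to0.$$

Suppose that $\mu$ is recoverable, that $\gamma_t$ is positive and decreasing, and that $H_t(\varepsilon)\in o(t)$ for each $\varepsilon>0$. Then (AO) implies $R_m(\pi,\mu)\in o(m)$ [LLOH16, Sec. 4.2]. This implication is independent of the faulty step, and we have not used it above.

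### 4.2 Implications

Under these hypotheses, Theorem 1 gives $\pi_T$ sublinear regret whenever $\inf_t\varepsilon_t>0$. The corresponding claim of [LLOH16, Sec. 4.3] for $\varepsilon_t\to0$ is false.

**Example 7 (Linear Regret).** Let $\gamma_t=\varepsilon_t=2^{-t}$. Then $H_t(\varepsilon_t)=t$, so the episodes start at the powers of two. Take $s_n=2^{n+1}$ and $\tau_n=3\cdot2^n$. Then $p_n=2^{-2^n}$, condition (7) holds, and each round is one episode.

Modify the environments of Theorem 3 so that the prize at each $t\in[\tau_n,s_{n+1})$ is determined by $y:=a_t$. The same comparisons show that $\pi^*_\mu$ plays $x=\alpha$, while $\pi^*_\rho$ plays $x=\beta$ and then $\beta$ at every prize step. As before, with probability at least $1/6$ the agent earns $1/2$ at all $2^n$ prize steps of round $n$.

Always playing $\alpha$ maximizes the expected reward in $\mu$ at every step, and it earns $1$ at the prize steps. Hence $R_m(\pi_T,\mu)\ge2^n/12=m/48$ for $m=2^{n+2}$.

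Yet $\mu$ is recoverable. The prize $1$ is always available, so in round $n$ the past affects $V^*_\mu$ only through the current bit. Under every policy that bit equals $1$ with probability at most $p_n\to0$. ∎

## 5 Discussion

Thompson sampling tests each candidate's optimal policy from the histories at which it resamples. It need not test what happens when one candidate's policy takes over from another in the middle of an episode. The optimal value at such a time can depend on exactly that untested continuation. If the time carries a fixed share of the discount mass, then near-optimality at the start of the episode controls the error. Otherwise a constant error can persist.

A vanishing threshold $\varepsilon_t$ looks necessary for long-range exploration, but it is not. The agent already makes long commitments by chance, when it draws the same environment several times in a row. The price is the factor $\delta^{-k}$ in (5), which does not affect the limit.

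The equilibrium results for Thompson sampling in [LTF16] and [WHLT25] rely on (AO). Theorem 1 supplies that property for a constant threshold; we have not re-examined their other steps. Our proof gives no rate of convergence. It also leaves open which particular classes satisfy (AO) when $\varepsilon_t\to0$.

## References

- [CCH19] M. K. Cohen, E. Catt, and M. Hutter. A strongly asymptotically optimal agent in general environments. *IJCAI*, 2019. arXiv:1903.01021.
- [Dur10] R. Durrett. *Probability: Theory and Examples*, 4th edition. Cambridge University Press, 2010.
- [KL02] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- [KÖ20] C. Kalkanlı and A. Özgür. Asymptotic convergence of Thompson sampling. arXiv:2011.03917, 2020.
- [Lei16] J. Leike. *Nonparametric General Reinforcement Learning*. PhD thesis, Australian National University, 2016. arXiv:1611.08944.
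- [LH14] T. Lattimore and M. Hutter. General time consistent discounting. *Theoretical Computer Science* 519, 2014.
- [LLOH16] J. Leike, T. Lattimore, L. Orseau, and M. Hutter. Thompson sampling is asymptotically optimal in general environments. *UAI*, 2016. arXiv:1602.07905.
- [LLOH17] J. Leike, T. Lattimore, L. Orseau, and M. Hutter. On Thompson sampling and asymptotic optimality. *IJCAI*, 4889–4893, 2017.
- [LTF16] J. Leike, J. Taylor, and B. Fallenstein. A formal solution to the grain of truth problem. *UAI*, 2016. arXiv:1609.05058.
- [OB10] P. A. Ortega and D. A. Braun. A minimum relative entropy principle for learning and acting. *Journal of Artificial Intelligence Research* 38, 2010.
- [ORV13] I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NIPS*, 2013. arXiv:1306.0940.
- [OV16] I. Osband and B. Van Roy. Posterior sampling for reinforcement learning without episodes. arXiv:1608.02731, 2016.
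- [RV14] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4), 2014.
- [Tho33] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25, 1933.
- [WHLT25] C. Wyeth, M. Hutter, J. Leike, and J. Taylor. Limit-computable grains of truth for arbitrary computable extensive-form (un)known games. arXiv:2508.16245, 2025.

## A List of Notation

| Symbol | Meaning |
|---|---|
| $\mu$, $\xi$ | true environment, Bayesian mixture |
| $\Gamma_t$ | discount mass from time $t$ on |
| $\varepsilon_t$, $q$ | resampling threshold and its upper bound |
| $t_i$, $h_i$, $w_i$ | time, history and posterior at the $i$-th resampling |
| $\mathbb E_\nu$ | expectation when $\pi_T$ runs in $\nu$ |
| $\lambda_t$ | freshness $\Gamma_t/\Gamma_{t_i}$ for $t$ in episode $i$ |
| $\Delta_t$ | optimal value minus the value of $\pi_T$ at time $t$ |
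| $L_i$ | expected loss from keeping the $i$-th sample forever |
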